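# Characterization of the Exactly Maximin Estimator by the 1-Connection for Smooth Families

Claude

*Autonomous unpublished manuscript*

***Abstract*— We determine, to all orders in $1/N$, the Bayes estimator that is exactly maximin for the redundancy at block length $N$. Its prior is in general unknown and often discrete. We consider a compact class of i.i.d. sources on an arbitrary alphabet that has a maximin prior and minimax redundancy $O(\ln N)$. The results hold on compact subsets of a region where the class is a $C^\infty$ family, of any finite dimension, with nonsingular Fisher information and suitable moments. a) The gradient of the redundancy of a Bayes code is $-N$ times the bias of its predictor with respect to the 1-connection. b) Up to errors smaller than every power of $1/N$, three properties of a sequence of priors with logarithmic redundancy are equivalent: the local maximin condition, unbiasedness with respect to the 1-connection, and agreement in Laplace-type integrals with a uniquely determined correction of Jeffreys prior. c) For exponential families and sample means away from the boundary, the projected maximin estimator equals the MDL estimator and the bias-corrected maximum-likelihood estimator up to $O(1/N^2)$. For such data the minimax code length is, to all orders, the minimax redundancy plus an unbiased estimate of the block entropy. This gives a closed form for multinomial sources.**

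***Index Terms*—Bayes estimator, higher order asymptotic theory, information geometry, Jeffreys prior, least favorable prior, minimax redundancy, Minimum Description Length principle.**

## I. Introduction

Let $\{p(x|\theta)\mid\theta\in\Theta\}$ be a class of i.i.d. sources. A prior $\mu$ defines a mixture, a predictor and a redundancy:

$$m_\mu(x^t)=\int p(x^t|\theta)\mu(d\theta),\qquad q_\mu(x_{t+1}|x^t)=\frac{m_\mu(x^{t+1})}{m_\mu(x^t)},\qquad R_N(\theta,\mu)=E_\theta\ln\frac{p(x^N|\theta)}{m_\mu(x^N)}.$$

A prior $\mu_N$ is *maximin* if it maximizes $\int R_N(\theta,\mu)\mu(d\theta)$. The maximum $C_N$ is the minimax redundancy, and $m_{\mu_N}$ is the minimax code. We call $q_{\mu_N}$ the *maximin estimator*. The prior $\mu_N$ is also the starting point of Bernardo's reference analysis [5]. It is often discrete [4], and no general formula for it is known even for Bernoulli sources.

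Clarke and Barron [6] proved that Jeffreys prior $w_J$ is asymptotically maximin; see also [19]. Takeuchi [17] therefore studied the Bayes estimator with $w_J$ in place of the maximin estimator. For exponential families he showed that its projection agrees through order $1/N$ with two other estimators. One is a Minimum Description Length (MDL) estimator. The other is the maximum-likelihood estimator (MLE) corrected for bias in the canonical parameter (compare Firth [9]). Since that parameter is affine for the 1-connection [2], he asked how the maximin property is related to the 1-connection. Related first-order results for fixed smooth priors are due to Hartigan [11], Komaki [13], and Takeuchi and Amari [18].

Asymptotic optimality, however, does not determine an estimator to order $1/N$. For the sources $\mathcal N(\theta,1)$ with $|\theta|\le1$, the priors proportional to $1+N^{-1/4}\sin(\sqrt N\theta)$ are asymptotically maximin. Their posterior mean at an interior sample mean $\bar x$ is

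$$\bar x+e^{-1/2}N^{-3/4}\cos(\sqrt N\bar x)+O(1/N).$$

Thus neither [6] nor the weak convergence of $\mu_N$ to Jeffreys prior [16] tells us whether the conclusions of [17] hold for the estimator that actually is maximin.

Finer information on the exact optimum is available for particular one-parameter families. For the Gaussian location family, Zhang [20] proved that the optimal mixture becomes flat in the interior. Firdaus, Barletta, and Dytso [8] recently obtained an exponentially decaying error, in work on the support size predicted by Abbott and Machta [1]. See [21], [22] for related Gaussian and Poisson results, and [7] for comparisons with the Jeffreys mixture in the binomial case. We know of no earlier pointwise expansion of the minimax code for general smooth families.

We obtain such an expansion and answer Takeuchi's question. We work in the interior of a smooth family satisfying Assumptions 1–3 below, with redundancy $O(\ln N)$. The dimension and the alphabet are arbitrary, and neither analyticity nor a sufficient statistic is required.

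- Proposition 1 identifies the gradient of the redundancy with the bias for the 1-connection, exactly and at finite $N$.
- Theorem 1, the main result, shows that local maximin optimality and vanishing of this bias are equivalent to all orders. Either one forces the prior to act like a multiple of a smooth density $w_J\exp(a_1/N+a_2/N^2+\cdots)$. The $a_j$ depend only on the family near the given point.
- Theorem 2 gives the minimax code and the maximin estimator on individual sequences whose likelihood has a regular interior maximum.
- Theorem 3 specializes these results to exponential families and compares the maximin and MDL estimators.

For example, consider all memoryless sources on a finite alphabet, and let $\Psi$ be the digamma function. If every symbol count $k_a$ is at least a fixed fraction of $N$, we find

$$-\ln m_{\mu_N}(x^N)=C_N+N\Psi(N)-\sum_a k_a\Psi(k_a)+O(N^{-j})\quad\text{for every }j. \tag{1}$$

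## II. Preliminaries

We identify $\Theta$ with a set of probability densities $p(x|\theta)$, jointly measurable, with respect to a $\sigma$-finite measure $dx$. We use $m_\sigma$ also for finite signed measures $\sigma$, and $R_N(\theta,\sigma)$ for unnormalized positive ones.

*Assumption 1:* $\Theta$ is compact in total variation. A connected open subset $U\subseteq\Theta$ is identified by a homeomorphism with an open subset of $\Re^n$.

*Assumption 2:* For every $x$, $p(x|\theta)$ is positive and of class $C^\infty$ on $U$. The Fisher information matrix $g(\theta)$ is positive definite on $U$.

*Assumption 3:* Let $\ell(x,\theta)=\ln p(x|\theta)$. Every point of $U$ has a bounded convex open neighborhood $V\subseteq U$ such that, for all multi-indices $\alpha\ne0$ and all $j\ge1$,

$$\sup_{\theta\in V}E_\theta\sup_{\theta'\in V}|\partial^\alpha\ell(x,\theta')|^j<\infty .$$

These assumptions are in force throughout. No smoothness is required outside $U$.

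Assumption 3 permits differentiation of $E_\theta[hP]$ under the integral sign whenever $P$ is a polynomial in derivatives of $\ell$ and $E_\theta h^2$ is locally bounded. Indeed, the differentiated integrands are continuous in $L^1(dx)$ by Scheffé's lemma and uniform integrability, so Fubini's theorem applies.

We sum over repeated upper and lower indices, and write $H[y]=H_{ij}y^iy^j$ for a symmetric matrix $H$. We put

$$w_J=(\det g)^{1/2},\qquad L_N=\frac n2\ln\frac{N}{2\pi e}.$$

A quantity is *negligible*, or $O(N^{-\infty})$, if it is $O(N^{-j})$ for every $j$. Bounds involving $\theta$ are uniform on compact subsets of the region concerned. The letters $C$ and $c$ without subscripts denote positive constants independent of $N$.

*Definition 1:* The *1-bias* of a predictor $q(x|x^t)$ at $\theta\in U$ is

$$b_i(\theta)=E_\theta\int\partial_ip(x|\theta)\ln\frac{q(x|x^t)}{p(x|\theta)}\,dx .$$

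After centering, $\ln(q/p)$ is the initial velocity of the 1-geodesic from $p$ to $q$. Thus $b$ is the tangential part of the mean velocity. The equation $b(\theta)=0$ also says that $\theta$ is a stationary point of $\theta'\mapsto E_\theta D(p(\cdot|\theta')\|q)$, where $D$ is KL divergence.

For an exponential family with canonical parameter $\theta$ and a plug-in estimator $q=p(\cdot|\tilde\theta)$, we get $b_i=g_{ij}(E_\theta\tilde\theta^j-\theta^j)$. Definition 1 therefore extends the bias considered in [17].

## III. The Maximin Estimator

*Proposition 1:* Let $V$ be as in Assumption 3, and let $\mu$ be a prior with $\mu(V)>0$. For every $N$, the function $R_N(\cdot,\mu)$ is smooth on $V$, and

$$\partial_iR_N(\theta,\mu)=-N\,b_i(\theta), \tag{2}$$

where $b$ is the 1-bias of $q_\mu(\cdot|x^{N-1})$.

*Proof:* Let $F(x)=\sup_V|\nabla\ell(x,\cdot)|$. For $\theta\in V$,

$$\ln\frac{m_\mu(x^t)}{p(x^t|\theta)}\ge\ln\mu(V)-\operatorname{diam}(V)\sum_{s\le t}F(x_s). \tag{3}$$

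The left-hand side exceeds $v$ with probability at most $e^{-v}$. Its second moment is therefore bounded on $V$, and we may differentiate under the integral sign. Since $m_\mu$ is symmetric in the observations,

$$\partial_iR_N=E_\theta\Big[\sum_{s=1}^N\partial_i\ell(x_s,\theta)\ln\frac{p(x^N|\theta)}{m_\mu(x^N)}\Big]
=NE_\theta\Big[\partial_i\ell(x_N,\theta)\Big(\ln\frac{p(x^{N-1}|\theta)}{m_\mu(x^{N-1})}+\ln\frac{p(x_N|\theta)}{q_\mu(x_N|x^{N-1})}\Big)\Big].$$

The first logarithm is independent of $x_N$, so it contributes zero. Q.E.D.

Next we construct a smooth prior whose redundancy is constant to all orders.

*Proposition 2:* There are functions $G_j(\theta;a)$, polynomial in the derivatives of positive order of $a$ at $\theta$, with coefficients smooth on $U$, that have the following property. Let $B\subset U$ be a closed ball, and let $\sigma$ be the measure $w_Je^a\,d\theta$ on $B$. For every $k$, on the interior of $B$,

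$$R_N(\theta,\sigma)=L_N-a(\theta)+\sum_{j=1}^{k-1}N^{-j}G_j(\theta;a)+O(N^{-k}), \tag{4}$$

uniformly for $a$ in bounded subsets of $C^\infty(U)$.

The proof is in the Appendix.

Substitute the formal series $a=\sum_{j\ge1}a_jN^{-j}$ into (4). The coefficient of $N^{-j}$ is $-a_j$ plus an expression in $a_1,\dots,a_{j-1}$. Hence there are unique smooth functions $a_j$ for which all these coefficients vanish. In particular, $a_1=G_1(\cdot\,;0)$.

We define the *corrected Jeffreys prior* by

$$w_N=w_J\exp\Big(\sum_{j\le J(N)}a_jN^{-j}\Big).$$

Here $J(N)\to\infty$ so slowly that the exponent has the asymptotic expansion $\sum_ja_jN^{-j}$ in $C^\infty(U)$. By (4), on the interior of any closed ball $B\subset U$,

$$R_N(\theta,1_Bw_N\,d\theta)=L_N+O(N^{-\infty}). \tag{5}$$

A discrete prior cannot approach $w_N$ in total variation, so we compare the two at the resolution of the likelihood.

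*Definition 2:* Measures $\lambda_N$ on $\Theta$ are *Laplace-equivalent* to $w_N$ if, for every closed ball $B\subset U$ and every polynomial $P$,

$$\int_BP\big(\sqrt N(\theta'-\theta)\big)\,e^{-NH[\theta'-\theta]/2}\,\big(\lambda_N(d\theta')-w_N(\theta')d\theta'\big)=O(N^{-\infty}).$$

The bound must be uniform for $\theta$ in compact subsets of the interior of $B$ and $H$ in compact sets of positive definite matrices.

*Theorem 1:* Suppose that Assumptions 1–3 hold. Let $\mu_N$ be any priors on $\Theta$ with $R_N(\theta,\mu_N)=O(\ln N)$ on compact subsets of $U$. The following are equivalent.

a) There are numbers $c_N$ such that, on each compact subset of $U$,

$$R_N(\theta,\mu_N)\le c_N+O(N^{-\infty})\ \text{ everywhere},\qquad R_N(\theta,\mu_N)\ge c_N-O(N^{-\infty})\ \ \mu_N\text{-a.e.}$$

b) The 1-bias of $q_{\mu_N}(\cdot|x^{N-1})$ is negligible on compact subsets of $U$.

c) There are numbers $\kappa_N>0$ such that $\kappa_N\mu_N$ is Laplace-equivalent to $w_N$.

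If a) holds, one can take $\kappa_N=e^{c_N-L_N}$. Then $R_N(\theta,\mu_N)=c_N+O(N^{-\infty})$ on compact subsets of $U$. Moreover, on compact subsets of the interior of any closed ball $B\subset U$,

$$E_\theta\left|\ln\frac{\kappa_Nm_{\mu_N}(x^N)}{\int_Bp(x^N|\theta')w_N(\theta')d\theta'}\right|=O(N^{-\infty}). \tag{6}$$

The proof occupies the next section.

*Corollary 1:* Suppose that Assumptions 1–3 hold, that $\mu_N$ is maximin, and that $C_N=O(\ln N)$. Then all the statements of Theorem 1 hold with $c_N=C_N$. In addition, the 1-bias of $q_{\mu_N}(\cdot|x^{N-1})$ is exactly zero at every support point of $\mu_N$ in $U$.

*Proof:* A maximin prior with $C_N<\infty$ satisfies $R_N(\theta,\mu_N)\le C_N$ for all $\theta$, with equality $\mu_N$-a.e. [12]. This gives a). By continuity, a support point in $U$ is an interior maximum of $R_N(\cdot,\mu_N)$, so (2) gives the last claim. Q.E.D.

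*Remark:* A maximin prior exists if $D(p(\cdot|\theta)\|p_0)$ is finite and continuous on $\Theta$ for some density $p_0$. In that case the Bayes redundancy equals $N\int D(p(\cdot|\theta)\|p_0)\,d\mu-D(m_\mu\|p_0^N)$, which is weakly upper semicontinuous in $\mu$.

The bound $C_N=O(\ln N)$ holds on finite alphabets, by coding the type. It also holds when $\Theta$ is a compact subset of a larger family satisfying Assumptions 2 and 3, by mixing over an $N^{-1/2}$-net.

## IV. Proof of Theorem 1

The main implication is a) $\Rightarrow$ c). We test the optimality conditions against a cutoff function, as in Caccioppoli's inequality for elliptic equations. The cutoff produces an error involving local moments of the difference between the two priors. Lemma 3 bounds these moments by the discrepancy between the two mixtures. It follows that the discrepancy gains a power of $N$ each time the region is shrunk.

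Fix concentric closed balls $B_0\subset B_1\subset B_2\subset U$ with strictly increasing radii, and put

$$\epsilon=N^{-1/2},\qquad \gamma=\frac1{8(n+2)}.$$

For $\theta\in B_1$, let $B(\theta)$ be the open ball of radius $\delta$ about $\theta$, and let $F_\alpha(x)=\sup_{B(\theta)}|\partial^\alpha\ell(x,\cdot)|$. We choose $\delta$ so small that, for all $\theta\in B_1$:

- $B(\theta)$ lies in $B_2$ and in one of finitely many sets $V$ from Assumption 3;
- $n^2\delta\,(1+\max_{|\alpha|=3}E_\theta F_\alpha)$ is less than half the smallest eigenvalue of $g(\theta)$.

Throughout, $N$ is sufficiently large.

*Lemma 1:* Let $\sigma$ be a positive measure, depending on $N$, with $\sigma(\Theta)\le N^C$. The following hold uniformly for $\theta\in B_1$.

i) Outside an event of negligible probability under $\theta$,
$$\int_{\Theta\setminus B(\theta)}p(x^N|\theta')\sigma(d\theta')\le e^{-cN}p(x^N|\theta).$$

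ii) If $R_N(\theta,\sigma)\le C\ln N$, then $\sigma(B(\theta))\ge N^{-C'}$ for a constant $C'$.

iii) If $\sigma(B(\theta))\ge N^{-C}$, then $E_\theta\ln^2\big(m_\sigma(x^N)/p(x^N|\theta)\big)=O(N^2)$.

*Proof:* By compactness, the total variation distance between $\theta\in B_1$ and $\theta'\notin B(\theta)$ is at least some $8\zeta>0$. Take a finite $\zeta$-net $\{p_i\}$ of $\Theta$. For every such pair, one of the sets $\{p_i>p_j\}$ has probabilities under $\theta$ and $\theta'$ that differ by at least $4\zeta$.

Let $W$ be the event that the empirical frequencies of all these sets are within $2\zeta$ of their probabilities under $\theta$. Hoeffding's inequality gives $\Pr_\theta(W^c)\le e^{-cN}$, and $\Pr_{\theta'}(W)\le e^{-cN}$ for $\theta'\notin B(\theta)$. Markov's inequality on $W$ proves i), with a smaller $c$.

By the log-sum inequality,

$$R_N(\theta,\sigma)\ge-\ln2-{\Pr}_\theta(W)\ln m_\sigma(W)-C\ln N .$$

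Since $m_\sigma(W)\le\sigma(B(\theta))+N^Ce^{-cN}$, we obtain ii).

For iii), bound the logarithm from below as in (3). It exceeds $\ln\sigma(\Theta)+v$ with probability at most $e^{-v}$. Q.E.D.

We shall use positive measures $\sigma_0$ that satisfy

$$\sigma_0(\Theta)\le N^C,\qquad \sigma_0\{\theta'\in B_2:|\theta'-\theta|\le\epsilon\}\le C\epsilon^n\quad\text{for all }\theta\in\Re^n. \tag{7}$$

For a signed measure $\sigma$ with $|\sigma|\le\sigma_0$, a point $\theta\in\Re^n$, and a polynomial $P$, define

$$\langle P\rangle^\sigma_{\theta,H}=\epsilon^{-n}\int_{B_2}P(y)e^{-H[y]/2}\,\sigma(d\theta'),\qquad y=\frac{\theta'-\theta}{\epsilon}.$$

By (7), this is $O(1)$ for fixed $P$ and for $H$ in a compact set of positive definite matrices. Also $|\sigma|(B_2)=O(1)$.

For $\theta\in B_1$ put

$$\bar\ell_\alpha=E_\theta\partial^\alpha\ell(x,\theta),\qquad Z_\alpha=\epsilon\sum_{s=1}^N\big(\partial^\alpha\ell(x_s,\theta)-\bar\ell_\alpha\big).$$

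Let $Z$ be the vector of the $Z_\alpha$ with $|\alpha|=1$, and let $z=g(\theta)^{-1}Z$ and $\theta^*=\theta+\epsilon z$.

*Lemma 2:* Let $\sigma_0$ satisfy (7), and let $k\ge1$ be an integer. There are an integer $d$ and jointly measurable events $A_\theta$, $\theta\in B_1$, such that $\Pr_\theta(A_\theta^c)$ is negligible and the following holds on $A_\theta$.

We have $|z|\le CN^\gamma$. If $|\sigma|\le\sigma_0$, $H=g(\theta)+O(\epsilon N^\gamma)$, and $f$ is bounded and measurable on $\Theta$ and smooth on $U$, then

$$\epsilon^{-n}e^{-g(\theta)[z]/2}\,\frac{m_{f\sigma}(x^N)}{p(x^N|\theta)}=\langle f(\theta)+Q\rangle^\sigma_{\theta^*,H}+O(N^{-k}). \tag{8}$$

Here $Q$ is a data-dependent polynomial of degree at most $d$ with coefficients $O(N^{-1/4})$. It is zero if $f$ vanishes near $\theta$. The constants depend on $f$ only through $\sup|f|$ and finitely many derivatives on $B_2$.

*Proof:* Put $r=4k+2$. Let $A_\theta$ be the event on which the inequality of Lemma 1 i) holds for $\sigma_0$, and

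$$|Z_\alpha|\le N^\gamma,\qquad \frac1N\sum_sF_\alpha(x_s)\le E_\theta F_\alpha+1\qquad(1\le|\alpha|\le r+1).$$

Centered sums divided by $\sqrt N$ have bounded moments of all orders, by Assumption 3. Hence $\Pr_\theta(A_\theta^c)$ is negligible.

Write $\theta'=\theta+\epsilon\tau$ with $\tau=z+y$, and let $\Lambda=\ln\big(p(x^N|\theta')/p(x^N|\theta)\big)$. Note that $\epsilon N^{3\gamma}\le N^{-1/4}$. For $|y|\le N^\gamma$, Taylor's theorem gives

$$\Lambda=\tfrac12g(\theta)[z]-\tfrac12g(\theta)[y]+\rho(\tau)+O\big(\epsilon^{r-1}N^{(r+1)\gamma}\big), \tag{9}$$

where

$$\rho(\tau)=\sum_{2\le|\alpha|\le r}\epsilon^{|\alpha|-1}Z_\alpha\frac{\tau^\alpha}{\alpha!}+\sum_{3\le|\alpha|\le r}\epsilon^{|\alpha|-2}\bar\ell_\alpha\frac{\tau^\alpha}{\alpha!}. \tag{10}$$

The remainder in (9) is $O(N^{-k})$.

Give polynomials in $y$ the submultiplicative norm $\|\sum P_\alpha y^\alpha\|=\sum|P_\alpha|N^{\gamma|\alpha|}$. It bounds both the coefficients and the values on $|y|\le N^\gamma$. The polynomial

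$$\rho_1(y)=\rho(z+y)+\tfrac12(H-g(\theta))[y]$$

has norm $O(N^{-1/4})$. So does the Taylor polynomial of degree $r$ of $f(\theta+\epsilon\tau)-f(\theta)$ at $\tau=0$.

Replace $f$ by its Taylor polynomial and $e^{\rho_1}$ by $\sum_{j\le r}\rho_1^j/j!$. Their product has the form $f(\theta)+Q$, with degree at most $d=r^2+r$. By (7), the error contributed to (8) by the region $|y|\le N^\gamma$ is $O(N^{-k})$.

By the choice of $\delta$, $\Lambda$ is concave on $B(\theta)$. The quantity $\Lambda-g(\theta)[z]/2$ is $o(1)$ at $y=0$ and at most $-cN^{2\gamma}$ on $|y|=N^\gamma$. It is therefore at most $-cN^{2\gamma}$ on the part of $B(\theta)$ where $|y|>N^\gamma$, so that part contributes negligibly. The set $\Theta\setminus B(\theta)$ is controlled by the definition of $A_\theta$. The Gaussian tail on the right-hand side of (8) is also negligible. Q.E.D.

*Proof of a) $\Rightarrow$ c):* By Lemma 1 ii), $\mu_N(B_2)>0$. Condition a) then gives $|c_N|=O(\ln N)$. Put

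$$\lambda=e^{c_N-L_N}\mu_N,\qquad \lambda_0=1_{B_2}w_N\,d\theta,\qquad \nu=\lambda-\lambda_0,\qquad u=\ln\frac{m_\lambda(x^N)}{m_{\lambda_0}(x^N)}.$$

Suppose that a ball $O$ of radius $\epsilon$ meets $B_2$ and has $\lambda(O)>0$. By a), it contains a point $\theta$ with $R_N(\theta,\lambda)\ge L_N-1$. Jensen's inequality gives

$$L_N-1\le-\ln\lambda(O)+N\sup_{\theta'\in O}D\big(p(\cdot|\theta)\|p(\cdot|\theta')\big)\le-\ln\lambda(O)+C.$$

Thus $\sigma_0=\lambda+\lambda_0$ satisfies (7). By Lemma 1,

$$E_\theta u^2=O(N^2)\qquad(\theta\in B_1). \tag{11}$$

Fix $k$ and apply Lemma 2. For $\sigma=\lambda_0$ and $f=1$, the right-hand side of (8) lies between two positive constants. Dividing by it, we obtain on $A_\theta$

$$\frac{m_{f\nu}}{m_{\lambda_0}}=Y\,\langle f(\theta)+Q\rangle^\nu_{\theta^*,H}+O(N^{-k}),\qquad c\le Y\le C. \tag{12}$$

For $f=1$ the left-hand side is $e^u-1$. Hence $u\le C$ on $A_\theta$. Define

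$$\mathcal E(\theta)=E_\theta\big[1_{A_\theta}\,u\,(e^u-1)\big],\qquad
S(\theta)=\max_{|\alpha|\le d}\ \max_{z\in I}\big|\langle y^\alpha\rangle^\nu_{\theta+\epsilon z,\,g(\theta)}\big|,$$

where $I=[-1,1]^n$. We have $0\le\mathcal E\le CN$ and $S\le C$.

*Lemma 3:* For $\theta\in B_1$,

$$S(\theta)\le CN^\gamma\big(\sqrt{\mathcal E(\theta)}+N^{-k}\big).$$

*Proof:* Let

$$v_\theta(z)=\langle1\rangle^\nu_{\theta+\epsilon z,\,g(\theta)},\qquad z\in\Re^n.$$

Its derivatives are the corresponding brackets of Hermite polynomials. So each derivative is bounded, and $S(\theta)$ is comparable to the $C^d(I)$ norm of $v_\theta$.

Since $u\le C$ on $A_\theta$, we have $(e^u-1)^2\le Cu(e^u-1)$ there. By (12) with $f=1$ and $H=g(\theta)$, a sample in $A_\theta$ whose statistic $z$ lies in $I$ satisfies

$$|v_\theta(z)|\le C\Big(\sqrt{u(e^u-1)}+N^{-1/4}S(\theta)+N^{-k}\Big).$$

Put $s=N^{-\gamma/(d+n)}$. By the multivariate Berry–Esseen theorem [3], the law of $z$ differs from $\mathcal N(0,g(\theta)^{-1})$ by $O(N^{-1/2})$ on every convex set. Since $s^n\ge N^{-\gamma}$, each cube of side $s$ in $I$ contains $z$, jointly with $A_\theta$, with probability at least $cs^n$. Each such cube therefore contains a point at which

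$$|v_\theta|\le\zeta:=C\Big(s^{-n/2}\sqrt{\mathcal E(\theta)}+N^{-1/4}S(\theta)+N^{-k}\Big).$$

Call these points good.

We now use a standard argument from scattered data approximation; compare [15]. Choose $j\ge d$ with $s^{j+1}\le N^{-k}$. Given $z_0\in I$, take a cube $I'\subseteq I$ of side $Ms$ containing $z_0$, where $M$ is a large constant. Let $P$ be the Taylor polynomial of $v_\theta$ at $z_0$ of degree $j$. Then $|v_\theta-P|\le C(Ms)^{j+1}$ on $I'$.

Markov's inequality for polynomials gives $|\nabla P|\le C(Ms)^{-1}\sup_{I'}|P|$ on $I'$, with $C$ depending only on $n$ and $j$. Every point of $I'$ is within $\sqrt n\,s$ of a good point of $I'$. For $M$ large, it follows that $\sup_{I'}|P|\le2\zeta+CN^{-k}$.

Applying Markov's inequality again bounds the derivatives of order at most $d$ at $z_0$ by $Cs^{-d}\zeta$. Hence

$$S(\theta)\le CN^\gamma\Big(\sqrt{\mathcal E(\theta)}+N^{-1/4}S(\theta)+N^{-k}\Big).$$

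Since $\gamma<1/4$, the middle term can be absorbed into the left-hand side. Q.E.D.

*Lemma 4:* Let $B'\subset B''\subseteq B_1$ be fixed concentric balls of different radii. Then

$$\int_{B'}\mathcal E\,d\theta\le CN^{-1/8}\int_{B''}\mathcal E\,d\theta+CN^{1-k}.$$

*Proof:* Take a smooth $\varphi\ge0$ that equals $1$ on $B'$ and has compact support in the interior of $B''$. By (5),

$$E_\theta u=c_N-R_N(\theta,\mu_N)+O(N^{-\infty})\qquad(\theta\in B_1).$$

By a), this is at least $-O(N^{-\infty})$ everywhere and at most $O(N^{-\infty})$ $\lambda$-a.e. Integrating against $\varphi\nu=\varphi\lambda-\varphi\lambda_0$ gives

$$\int u\,m_{\varphi\nu}\,dx^N=\int\varphi(\theta)\,(E_\theta u)\,\nu(d\theta)\le O(N^{-\infty}). \tag{13}$$

Insert the identity $1=\int p(x^N|\theta)\lambda_0(d\theta)/m_{\lambda_0}$ into the left-hand side. We first discard two parts of the resulting double integral.

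*The part with $\theta\notin B_1$.* Let $\omega\le1$ be the posterior probability of $B_2\setminus B_1$ under $\lambda_0$. This part has absolute value at most $\int\varphi(\theta')E_{\theta'}[|u|\,\omega]\,|\nu|(d\theta')$. Apply Lemma 2 to a nonnegative $f$ that vanishes near $\operatorname{supp}\varphi$ and equals $1$ outside $B_1$. It shows that $\omega=O(N^{-k})$ on $A_{\theta'}$ for $\theta'\in\operatorname{supp}\varphi$. By (11), this part is $O(N^{1-k})$.

*The part with $\theta\in B_1$ and $x^N\notin A_\theta$.* For $\theta'\in B_1$, let $X=1+\sum_s\sum_{|\alpha|=1}F_\alpha(x_s)$, with the envelopes taken at $\theta'$. Integration over the ball of radius $\delta/X$ about $\theta'$ gives $p(x^N|\theta')/m_{\lambda_0}\le CX^n$. By Jensen's inequality,

$$\int\Big(\frac{m_{\varphi|\nu|}}{m_{\lambda_0}}\Big)^4m_{\lambda_0}\,dx^N\le C\sup_{\theta'\in B_1}E_{\theta'}X^{3n}\le CN^{3n}.$$

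Apply Hölder's inequality with exponents $2,4,4$ to $|u|$, this ratio, and $1_{A_\theta^c}$. By (11), this part is negligible.

Now write $m_{\varphi\nu}=\varphi(\theta)m_\nu+m_{f_\theta\nu}$, where $f_\theta=\varphi-\varphi(\theta)$. Then (13) yields

$$\int\varphi\,\mathcal E\,d\lambda_0\le\int_{B_1}E_\theta\Big[1_{A_\theta}|u|\,\frac{|m_{f_\theta\nu}|}{m_{\lambda_0}}\Big]\lambda_0(d\theta)+CN^{1-k}. \tag{14}$$

If $\theta\notin\operatorname{supp}\varphi$, the ratio in (14) is $O(N^{-k})$ by (12).

If $\theta\in\operatorname{supp}\varphi$, use (12) with $H=g(\theta_1)$, for any $\theta_1$ with $|\theta_1-\theta^*|\le\epsilon$. Since $f_\theta(\theta)=0$, the ratio is at most $CN^{-1/4}S(\theta_1)+CN^{-k}$. Average over $\theta_1$, and use $S\le C$ and $|\theta^*-\theta|\le C\epsilon N^\gamma$. The ratio is then at most $CN^{-1/4}\bar S(\theta)+CN^{-k}$, where

$$\bar S(\theta)^2=\min\Big\{1,\ \epsilon^{-n}\int_{|\theta_1-\theta|\le C\epsilon N^\gamma}S(\theta_1)^2\,d\theta_1\Big\}.$$

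Treating $|u|\le1$ and $|u|>1$ separately gives $E_\theta[1_{A_\theta}|u|]\le C(\sqrt{\mathcal E}+\mathcal E)$. Also $\bar S(\sqrt{\mathcal E}+\mathcal E)\le\bar S^2+2\mathcal E$. By Fubini's theorem and Lemma 3,

$$\int_{\operatorname{supp}\varphi}\bar S^2\,d\theta\le CN^{n\gamma}\int_{B''}S^2\,d\theta\le CN^{(n+2)\gamma}\Big(\int_{B''}\mathcal E\,d\theta+N^{-2k}\Big).$$

Substitute these bounds into (14). Since $(n+2)\gamma-1/4=-1/8$ and $w_N$ lies between two positive constants on $B_2$, the lemma follows. Q.E.D.

Let $B'$ be a concentric ball with radius strictly between those of $B_0$ and $B_1$. Apply Lemma 4 a total of $8k$ times, along balls shrinking from $B_1$ to $B'$. Starting from $\mathcal E\le CN$, we obtain

$$\int_{B'}\mathcal E\,d\theta\le CN^{1-k},\qquad\text{and hence}\qquad\int_{B'}S^2\,d\theta\le CN^{2-k}.$$

Let $\theta_0\in B_0$ and $|z|\le N^\gamma$. Within distance $\epsilon$ of $\theta_0+\epsilon z$ there is a point $\theta$ with $S(\theta)^2\le CN^{n/2+2-k}$. We have $g(\theta_0)-g(\theta)=O(\epsilon N^\gamma)$. Expanding $\exp\big((g(\theta)-g(\theta_0))[y]/2\big)$ as in Lemma 2 gives

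$$|v_{\theta_0}(z)|\le CS(\theta)+CN^{-k}.$$

The function $v_{\theta_0}$ does not depend on $k$, and $k$ is arbitrary. Therefore

$$v_{\theta_0}(z)=O(N^{-\infty})\qquad(\theta_0\in B_0,\ |z|\le N^\gamma). \tag{15}$$

It remains to pass to a general test function $F(y)=P(y)e^{-H[y]/2}$. Let $\chi$ be a smooth compactly supported function equal to $1$ on the unit ball, and fix $M\ge1$. Write $F=F_1+F_2$, where the Fourier transform of $F_1$ is $\chi\big(\xi/(M\sqrt{\ln N})\big)\hat F(\xi)$. Since $\hat F$ and its derivatives have Gaussian decay,

$$|F_2(y)|\le CN^{-cM^2}(1+|y|)^{-n-1},$$

with $c$ independent of $M$. By (7), $F_2$ contributes $O(N^{-cM^2})$ to $\langle P\rangle^\nu_{\theta_0,H}$.

Dividing $\hat F_1$ by the Fourier transform of the Gaussian, we can write

$$F_1(y)=\int\Phi(z)\,e^{-g(\theta_0)[y-z]/2}\,dz .$$

The function $\hat\Phi$ is supported in $|\xi|\le CM\sqrt{\ln N}$. Each of its derivatives has $L^1$ norm $O(N^{C'M^2})$, with $C'$ independent of the order of the derivative. Hence $\Phi(z)=O\big(N^{C'M^2}(1+|z|)^{-j}\big)$ for every $j$.

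The contribution of $F_1$ is $\int\Phi(z)v_{\theta_0}(z)\,dz$. It is negligible, by (15) on $|z|\le N^\gamma$ and by the boundedness of $v_{\theta_0}$ elsewhere. Since $M$ is arbitrary, $\langle P\rangle^\nu_{\theta_0,H}$ is negligible. The balls $B_0$ and $B_2$ were arbitrary, so c) holds with $\kappa_N=e^{c_N-L_N}$.

*Proof of c) $\Rightarrow$ b):* Put $\lambda=\kappa_N\mu_N$, and define $\lambda_0$, $\nu$, $u$ as before. Definition 2 with $P=1$, on a ball slightly larger than $B_2$, gives the local bound in (7) and also $\kappa_N\ge c\epsilon^n$. Lemma 1 ii) for $\mu_N$ then gives $\kappa_N\le N^C$. Thus (7), (11), and (12) hold.

By c) and (12), $u=O(N^{-k})$ on $A_\theta$. Together with (11) and the arbitrariness of $k$, this proves (6). By (5),

$$R_N(\theta,\mu_N)=L_N+\ln\kappa_N+O(N^{-\infty}). \tag{16}$$

Differentiation under the integral sign and Lemma 1 iii) bound the second derivatives of $R_N(\cdot,\mu_N)$ by a fixed power of $N$. Difference quotients in (16) with step $N^{-j}$, for arbitrarily large $j$, show that the gradient is negligible. Proposition 1 gives b).

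*Proof of b) $\Rightarrow$ a):* Proposition 1 applies by Lemma 1 ii), so the gradient of $R_N(\cdot,\mu_N)$ is negligible on compact subsets of $U$. Since $U$ is connected, a) holds with $c_N=R_N(\theta_0,\mu_N)$ for any fixed $\theta_0\in U$. This completes the proof of Theorem 1. Q.E.D.

## V. Individual Sequences

Fix a closed ball $B\subset U$, a compact set $K$ in its interior, and positive constants $c$ and $M_\alpha$. We call $x^t$ *regular* if, for some $\hat\theta\in K$, the function $l=t^{-1}\ln p(x^t|\cdot)$ satisfies

$$l(\theta)\le l(\hat\theta)-c|\theta-\hat\theta|^2\ \text{ on }B,\qquad l(\theta)\le l(\hat\theta)-c\ \text{ on }\Theta\setminus B,\qquad |\partial^\alpha l|\le M_\alpha\ \text{ on }B\ \ (\alpha\ne0).$$

A regular sequence need not be typical of any source in the class.

Let $\hat\jmath=-\nabla^2l(\hat\theta)$, with inverse $\hat\jmath^{ik}$. We write $E_\mu[f|x^t]$ for a posterior mean. The priors $w_N$ and $w_J$ are restricted to $B$ in this section.

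*Theorem 2:* Assume the hypotheses of Corollary 1. Let $\beta>0$, and let $f$ be bounded and measurable on $\Theta$ and smooth on $U$. Uniformly over regular $x^t$ with $N^\beta\le t\le N$,

$$m_{\mu_N}(x^t)=e^{L_N-C_N}\big(1+O(N^{-\infty})\big)\int_Bp(x^t|\theta)w_N(\theta)\,d\theta, \tag{17}$$

and

$$\begin{aligned}E_{\mu_N}[f|x^t]&=E_{w_N}[f|x^t]+O(N^{-\infty})\\&=E_{w_J}[f|x^t]+\frac{\hat\jmath^{ik}\,\partial_if(\hat\theta)\,\partial_ka_1(\hat\theta)}{tN}+O\Big(\frac1{t^2N}\Big).\end{aligned} \tag{18}$$

*Proof:* Let $\nu=e^{C_N-L_N}\mu_N-1_Bw_N\,d\theta$. We show that

$$\int f\,e^{t(l-l(\hat\theta))}\,d\nu=O(N^{-\infty}). \tag{19}$$

The set $\Theta\setminus B$ contributes at most $N^Ce^{-ct}$. Put $y=\sqrt t(\theta-\hat\theta)$. For every $k$, uniformly on $B$,

$$f\,e^{t(l-l(\hat\theta))}=P(y)e^{-\hat\jmath[y]/2}+O(t^{-k}),$$

where $P$ has bounded degree and bounded coefficients. This follows from Taylor's theorem for $|y|\le t^{1/12}$, and from Gaussian decay elsewhere. Since $|\nu|(B)=O(1)$ and $t\ge N^\beta$, it suffices to treat the main term.

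Multiply it by $1=(N/2\pi)^{n/2}\int e^{-N|\theta-\omega|^2/2}d\omega$. With negligible error we may restrict $|\omega-\hat\theta|$ to at most half the distance from $K$ to $\partial B$. For each $\omega$,

$$t\hat\jmath[\theta-\hat\theta]+N|\theta-\omega|^2=NH[\theta-\theta_\omega]+(\text{a nonnegative constant}),$$

where $H=\mathrm{Id}+(t/N)\hat\jmath$ and $\theta_\omega=\hat\theta+H^{-1}(\omega-\hat\theta)$.

The points $\theta_\omega$ stay in a compact subset of the interior of $B$. Also, $P(y)$ is a polynomial in $\sqrt N(\theta-\theta_\omega)$ whose coefficients are bounded by a fixed power of $N$. Laplace equivalence therefore proves (19).

Since $\int_Be^{t(l-l(\hat\theta))}w_N\,d\theta\ge ct^{-n/2}$, we obtain (17) and the first line of (18).

Finally, write $w_N/w_J=1+\tilde a/N$, where $\tilde a=a_1+O(1/N)$ in $C^\infty(B)$. Then

$$E_{w_N}[f|x^t]-E_{w_J}[f|x^t]=\frac{\operatorname{Cov}_{w_J}(f,\tilde a\,|\,x^t)}{N+E_{w_J}[\tilde a|x^t]}.$$

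By Laplace's method the covariance is $\hat\jmath^{ik}\partial_if(\hat\theta)\partial_k\tilde a(\hat\theta)/t+O(t^{-2})$. Q.E.D.

## VI. Exponential Families and the MDL Estimator

Let $p(x|\theta)=\exp(\theta^ix_i-\psi(\theta))$ be a minimal exponential family. Put $\eta_i=\partial_i\psi$, $T_{ijk}=\partial_i\partial_j\partial_k\psi$, and $T_i=T_{ijk}g^{jk}$. Indices are raised with the inverse $g^{ij}$ of $g$.

We assume that $\Theta$ is of one of two kinds:

- a compact subset of the interior of the natural parameter space;
- for a finite alphabet, a closed subset of the closure of the family.

Let $U$ be a connected component of the interior of $\Theta$ in the canonical parameter. Assumptions 1–3 hold. By the Remark in Section III, a maximin prior exists and $C_N=O(\ln N)$.

Following [17], the *projection* of a Bayes predictor $q$ is the member $p$ of the full family that minimizes $D(q\|p)$. Its expectation parameter is the posterior mean of $\eta$ [17, Proposition 1]. The *MDL estimator with respect to $\eta$* maximizes $p(x^t|\theta)w_J(\theta)$ over the parameters in $\Theta$.

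We also need the fully bias-corrected estimator of the entropy $h(\eta)=\psi(\theta)-\theta^i\eta_i$. Let $\bar x$ be the sample mean of $N$ observations. For smooth compactly supported $F$, Taylor's theorem gives

$$E_\theta F(\bar x)\sim F(\eta)+\sum_{j\ge1}N^{-j}\mathcal D_jF(\eta),$$

where the $\mathcal D_j$ are differential operators. Define

$$h_0=h,\qquad h_j=-\sum_{i=1}^j\mathcal D_ih_{j-i}. \tag{20}$$

Then $\sum_jN^{-j}h_j(\bar x)$ is the unique formal series with smooth coefficients whose expectation is $h(\eta)$ to all orders.

*Theorem 3:* Let $\Theta$ be of either kind above, and let $\beta>0$. The following hold uniformly over all sequences whose sample mean $\bar x$ lies in a fixed compact subset of $\eta(U)$.

a) For $N^\beta\le t\le N$, the projected maximin estimator based on $x^t$ has expectation parameter

$$\bar x_i+\frac{T_i(\hat\theta)}{2t}+O(1/t^2), \tag{21}$$

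where $\hat\theta$ is the MLE. It differs by $O(1/t^2)$ from the MDL estimator with respect to $\eta$ and from the bias-corrected MLE with respect to $\theta$.

b) For the same $t$, its expectation parameter minus that of the projected Bayes estimator with Jeffreys prior equals $\partial_ia_1(\hat\theta)/(tN)+O(1/(t^2N))$, where

$$a_1=\tfrac1{12}T_{ijk}T^{ijk}-\tfrac18T_iT^i. \tag{22}$$

c) For every $k$, the minimax code length is

$$-\ln m_{\mu_N}(x^N)=C_N+N\sum_{j=0}^kN^{-j}h_j(\bar x)+O(N^{-k}).$$

*Proof:* Cover the relevant values of $\hat\theta$ by the interiors of finitely many closed balls in $U$. By strict concavity of $\theta^i\bar x_i-\psi(\theta)$, all the sequences considered are regular. On a finite alphabet the required inequality extends to the closure of the family by continuity.

Applying (18) to $f=\eta_i$, with $\hat\jmath=g(\hat\theta)$, gives the difference stated in b). Integration by parts gives

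$$E_{w_J}[\eta_i|x^t]=\bar x_i+E_{w_J}[\partial_i\ln w_J|x^t]/t+O(e^{-ct}).$$

Since $\partial_i\ln w_J=T_i/2$, Laplace's method yields (21).

The function $w_J$ is bounded on the parameters in $\Theta$. Hence the MDL estimate is an interior point near $\hat\theta$ and solves $\eta_i=\bar x_i+T_i/(2t)$, so it has the expansion (21). The bias-corrected MLE has the same expansion by the computation in [17, Lemma 3]. This proves a).

For (22), put $\rho_4=g^{ij}g^{kl}\partial_i\partial_j\partial_k\partial_l\psi$. Expanding $h(\bar x)$ to fourth order gives the usual Bartlett correction (see [14]):

$$E_\theta\ln\frac{p(x^N|\hat\theta)}{p(x^N|\theta)}=\frac n2+\frac1N\Big(\frac{T_{ijk}T^{ijk}}{12}+\frac{T_iT^i}8-\frac{\rho_4}8\Big)+O(N^{-2}).$$

Here the expectation is restricted to $\bar x$ near $\eta$. Laplace's method gives

$$\ln\frac{m_{w_J}(x^N)}{p(x^N|\hat\theta)}=\frac n2\ln\frac{2\pi}N+\frac1N\Big(\frac{\rho_4}8-\frac{T_{ijk}T^{ijk}}6\Big)\Big|_{\hat\theta}+O(N^{-2}).$$

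The function $a_1$ is the coefficient of $1/N$ in the redundancy of $w_J$. It is therefore minus the sum of the two brackets, which is (22).

For c), apply Laplace's method to (17). It gives an expansion of the stated form with some smooth coefficients $\tilde h_j$, where $\tilde h_0=h$. By Corollary 1,

$$E_\theta[-\ln m_{\mu_N}(x^N)]=C_N+Nh(\eta)+O(N^{-\infty}).$$

Samples with $\bar x$ outside a neighborhood of $\eta$ contribute negligibly, by Lemma 1 iii). Hence the $\tilde h_j$ satisfy (20), and $\tilde h_j=h_j$. Q.E.D.

## VII. Discussion

The relation between the maximin property and the 1-connection has two parts. The first is the identity (2): the 1-bias is the obstruction to constant redundancy. The second is Theorem 1. Optimality requires constant redundancy only on the support of the prior, which may be a finite set. Yet it forces the redundancy to be constant to all orders throughout the interior, and it determines the estimator there. In particular, the shape of $\Theta$ affects the interior code only through the number $C_N$, up to negligible terms.

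Table I compares the priors. Its first two rows follow from (2) and (4). The expansion (4) may be differentiated term by term, by the difference quotient argument after (16).

TABLE I
Redundancy and 1-Bias in the Interior

| Prior | Part of the redundancy depending on $\theta$ | 1-bias $b_i$ |
|---|---|---|
| Fixed smooth positive $w$ | $-\ln(w/w_J)+O(N^{-1})$ | $\partial_i\ln(w/w_J)/N+O(N^{-2})$ |
| Jeffreys | $a_1/N+O(N^{-2})$ | $-\partial_ia_1/N^2+O(N^{-3})$ |
| Maximin | $O(N^{-\infty})$ | $O(N^{-\infty})$ |

*Example 1 (Multinomial Sources):* Let $\Theta$ be the whole probability simplex on a finite alphabet. Let $k'$ be binomial with parameters $N-1$ and $p$. The formula

$$\Psi(k+1)-\Psi(1)=\int_0^1\frac{1-(1-s)^k}{s}\,ds$$

gives

$$E\,\Psi(k'+1)=\Psi(N)+\ln p+\int_p^1\frac{(1-s)^{N-1}}s\,ds .$$

Also $E[(k_a/N)\Psi(k_a)]=p_aE\,\Psi(k'+1)$ with $p=p_a$, where the term $k_a=0$ is omitted. Therefore

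$$\Psi(N)-\sum_a\frac{k_a}N\Psi(k_a)$$

estimates the entropy with exponentially small bias in the interior. Digamma estimators of this kind are due to Grassberger [10].

This estimator has an expansion in $1/N$ with coefficients smooth in the frequencies. By the uniqueness in (20), Theorem 3 c) gives (1).

Since $(k+1)\Psi(k+1)-k\Psi(k)=\Psi(k+1)+1$, the last prediction of the minimax code is

$$q_{\mu_N}(a|x^{N-1})=\frac{e^{\Psi(k_a+1)}}{\sum_{a'}e^{\Psi(k_{a'}+1)}}+O(N^{-\infty}),\qquad e^{\Psi(k+1)}=k+\frac12+\frac1{24k}+O(k^{-2}).$$

Here the $k_a$ are the counts in $x^{N-1}$, each at least a fixed fraction of $N$. The add-one-half rule thus consists of the first two terms of the exactly maximin rule. The third term shows that the order $1/N^2$ of the difference between the maximin and MDL estimators cannot be improved in general.

*Example 2 (Cauchy Location Family):* Let $p(x|\theta)=1/\big(\pi(1+(x-\theta)^2)\big)$, with $\theta$ in a compact interval. This is not an exponential family. All derivatives of $\ell$ of positive order are bounded, and the hypotheses of Corollary 1 hold.

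By translation invariance every $a_j$ is constant, so $w_N$ is uniform. On regular sequences of length at least $N^\beta$, posterior means of smooth functions under the maximin prior and under the uniform prior therefore agree to all orders.

These results concern compact subsets of the smooth region. They do not describe the code near the boundary of $\Theta$, and they do not evaluate the constant $C_N$.

## Appendix
## Proof of Proposition 2

Take $B_2=B$ in Section IV, and let $w=w_Je^a$. Lemmas 1 and 2 do not depend on Proposition 2. We apply them with $\sigma_0$ a constant multiple of Lebesgue measure on $B$.

With $\rho$ as in (10), expand in powers of $\epsilon$:

$$e^{\rho(\tau)}\frac{w(\theta+\epsilon\tau)}{w(\theta)}=1+\sum_{j=1}^{4k}\epsilon^jP_j\big(\tau,(Z_\alpha)\big)+O(N^{-k}).$$

This holds on $A_\theta$ for $|\tau-z|\le N^\gamma$, because the coefficient of $\epsilon^j$ has degree at most $3j$ and $\epsilon N^{3\gamma}\le N^{-1/4}$. The coefficients of $P_j$ are smooth in $\theta$ and polynomial in the derivatives of positive order of $a$.

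The left-hand side is unchanged when $\epsilon$, $\tau$, and all the $Z_\alpha$ change sign together. Hence $P_j$ has the parity of $j$.

Integrate in $\tau$ against the normal density with mean $z$ and covariance $g(\theta)^{-1}$. The tails are negligible, as in Lemma 2. Using (9) and taking logarithms, we obtain on $A_\theta$

$$\ln\frac{m_\sigma(x^N)}{p(x^N|\theta)}=\frac n2\ln\frac{2\pi}N+a(\theta)+\frac12g(\theta)[z]+\sum_{j=1}^{4k}\epsilon^jQ_j\big((Z_\alpha)\big)+O(N^{-k}).$$

Each $Q_j$ is a polynomial with the parity of $j$. Its coefficients are of the same kind as those of $P_j$, and do not depend on $B$ or $k$.

Now take expectations. The complement of $A_\theta$ contributes negligibly to both sides, by Lemma 1 iii) and the moment bounds for the $Z_\alpha$. We have $E_\theta\,g(\theta)[z]=n$.

The $Z_\alpha$ have mean zero, and their joint cumulants of order $i\ge2$ equal $\epsilon^{i-2}$ times smooth functions of $\theta$. The expectation of a monomial in the $Z_\alpha$ is therefore a polynomial in $\epsilon$ with the parity of its degree. It follows that $\epsilon^jE_\theta Q_j$ contains only positive even powers of $\epsilon$. Collecting these powers gives (4). Q.E.D.
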